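# Exact ergodicity criteria for constrained simulation and optimization by Metropolis chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study time-inhomogeneous Markov chains on a finite set whose $k$-th kernel preserves a positive probability measure $\pi_k$. We assume that every ratio $1\wedge[\pi_k(y)/\pi_k(x)]$ has bounded variation in $k$. This covers all monotone schedules with diverging penalties when there is one constraint. It covers several constraints under a non-cancellation condition. With no further assumption on the kernels, strong ergodicity is shown to be equivalent to the divergence of a series of bottleneck ratios along every moving set that misses a ground state infinitely often. For Metropolis chains with a fixed irreducible symmetric proposal and a limit measure that vanishes somewhere, the criterion reduces to a condition on paths, and we describe the limit law even when it fails. With one constraint it becomes a single explicit series. With two, the chain can be strongly ergodic although its spectral gaps are summable.

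*Keywords:* Constrained simulation; constrained optimization; Metropolis algorithm; strong ergodicity

## 1 Introduction and notations

Let $E$ be a finite set, $H:E\to\mathbb R$ an energy function, and $J_1,\dots,J_r:E\to[0,\infty)$ constraint functions. The feasible set $E_c=\{J_1=\dots=J_r=0\}$ is assumed to be neither empty nor equal to $E$. Write $\pi_c$ for the probability measure (p.m.) on $E_c$ proportional to $e^{-H}$. Write $E_0$ for the set of minimizers of $H$ on $E_c$, and $\pi_0$ for the uniform law on $E_0$. As in (Yao, 2000), where $r=1$, there are two tasks:

1. Problem **[S]**: sample from $\pi_c$.
2. Problem **[M]**: find the points of $E_0$.

Take positive nondecreasing sequences $(\beta_k)$ and $(\lambda_k^i)$, with $\lambda^i_k\to\infty$ for each $i$, and put

$$H_k=\beta_k\Big[H+\sum_{i=1}^r\lambda_k^iJ_i\Big],\qquad \pi_k(x)=Z_k^{-1}e^{-H_k(x)},\qquad k\ge1. \tag{1}$$

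For **[S]** we choose $\beta_k\equiv1$, so that $\pi_k\to\pi_c$. For **[M]** we choose $\beta_k\to\infty$, so that $\pi_k\to\pi_0$. Given symmetric proposal kernels $q_k$, the Metropolis chain moves from $X_{k-1}$ to $X_k$ with the kernel

$$P_k(x,y)=q_k(x,y)\,e^{-[H_k(y)-H_k(x)]^+}\quad(y\ne x), \tag{2}$$

the remaining mass being placed at $x$. Then $\pi_kP_k=\pi_k$.

Let $P^{(m,n)}=P_{m+1}\cdots P_n$ and let $\|\cdot\|$ be the $\ell^1$ norm. The chain is *strongly ergodic* with limit $\mu$ if $\|P^{(m,n)}(x,\cdot)-\mu\|\to0$ as $n\to\infty$, for all $m$ and $x$.

For $r=1$ and a fixed irreducible proposal $q$, (Yao, 2000) proves strong ergodicity when

$$\sum_k e^{-p\beta_{kp}[\delta_H+\lambda_{kp}\delta_J]}=\infty. \tag{3}$$

Here $\delta_H$ and $\delta_J$ are the largest increments of $H$ and $J=J_1$ in one move, and $p$ is such that all $p$-step transition probabilities are eventually positive. The Gibbs sampler had been treated in (Geman, 1990). New sufficient conditions were derived from eigenvalue bounds in (Robini et al., 2002). Other sufficient conditions for time-dependent energies appear in (Frigerio and Grillo, 1993; Löwe, 1996; Del Moral and Miclo, 1999), and merging bounds for monotone invariant measures in (Moumeni, 2024).

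Exact results are classical when the transition probabilities behave like powers of a single parameter (Hajek, 1988; Tsitsiklis, 1989; Niemiro and Pokarowski, 1995). See also (Miclo, 1995) for schedules that cool too fast. Problem **[S]** with one constraint and a fixed proposal is of this type. Problem **[M]**, and both problems with several multipliers, in general are not.

The purpose of this note is to give necessary and sufficient conditions for any number of parameters. We work under a bounded variation hypothesis on $(\pi_k)$, called **(C1)** below. For the energies (1) it is automatic when $r=1$, and it follows from a non-cancellation condition when $r>1$.

- Theorem 1 characterizes strong ergodicity for *arbitrary* kernels preserving $\pi_k$. They need not be reversible, irreducible or aperiodic, and may vary with $k$ in any way. Changing proposals and Gibbs samplers with any visiting order are included.
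- Theorem 2 treats kernels of Metropolis type on a fixed connected graph. It gives a criterion in terms of paths, and describes the limit law whether or not the criterion holds.
- Theorem 3 applies both results to **[S]** and **[M]**. For $r=1$ it replaces (3) by an exact condition.

The closest antecedents of Theorem 1 come from consensus theory. For doubly stochastic kernels, ergodicity is equivalent to an infinite flow across every moving cut (Touri and Nedić, 2012). This extends to weights bounded away from zero (Bolouki and Malhamé, 2016), which essentially covers the case where $\lim\pi_k$ is everywhere positive. In constrained problems the weights vanish, at many different speeds. The decomposition-separation theorem (Sonin, 2008) applies to every finite chain, but it measures flows with the unknown laws of $X_k$. Our criterion uses only $\pi_k$ and $P_k$.

Graph coloring shows how much is gained over (3). Let $E$ be the set of colorings, with $L$ colors, of a graph with vertex set $V$ and maximal degree $\Delta\ge1$. Let $J$ count the monochromatic edges, and let $q$ recolor one random vertex with a random color. Then $p\ge|V|$ and $\delta_J=\Delta$, so for $\lambda_k=c\log(k+1)$ condition (3) requires $c\le1/(|V|\Delta)$. We shall see that, if $L\ge\Delta+2$, problem **[S]** is solved by *every* sequence $\lambda_k\uparrow\infty$.

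## 2 Main steps

From now on, $(\pi_k)$ is any sequence of everywhere positive p.m.'s on $E$, and $P_k$ is any Markov kernel with $\pi_kP_k=\pi_k$. The forms (1) and (2) are used only where stated. We write $\pi_k^A$ for $\pi_k$ conditioned on a nonempty set $A$. A sequence $(u_k)$ has *bounded variation* if $\sum_k|u_{k+1}-u_k|<\infty$. The first condition is:

**(C1)** for all $x,y\in E$, the sequence $1\wedge[\pi_k(y)/\pi_k(x)]$ has bounded variation.

It implies that $\pi_k$ converges to a p.m. $\pi_\infty$ (Lemma 1). We denote the support of $\pi_\infty$ by $E_*$ and call its points *ground states*.

For $A,B\subset E$, let
$$F_k(A,B)=\sum_{y\in A,\ z\in B}\pi_k(y)P_k(y,z).$$
A *moving set* is a sequence $S=(S_k)$ of subsets of $E$. We call it a *trap* if $S_k\neq\emptyset$ from some index on and, summing beyond that index,

$$\sum_k\frac{F_k(S_{k-1},S_k^c)}{\pi_k(S_{k-1})}<\infty. \tag{4}$$

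The $k$-th term is the probability that one step of $P_k$, started from $\pi_k$ conditioned on $S_{k-1}$, lands outside $S_k$. The constant sequence $E$ is always a trap. The second condition is:

**(C2)** every trap satisfies $E_*\subset S_k$ for all large $k$.

We show that a trap retains the chain with probability close to one (Lemma 2). Conversely, almost every nontrivial level set of a bounded space-time harmonic function is a trap (Lemma 3). Together these facts make **(C2)** necessary and sufficient.

We then show that fixed sets suffice under the following hypothesis.

**(G)** $E_*\ne E$, and there are a connected graph on $E$ and a constant $\gamma>0$ such that, for distinct $y,z$:

- if $y,z$ are not adjacent, then $P_k(y,z)=0$ for all $k$;
- if they are adjacent, then $\pi_k(y)P_k(y,z)\ge\gamma\,[\pi_k(y)\wedge\pi_k(z)]$ for all $k$;
- if they are adjacent and $\pi_k(z)/\pi_k(y)\to0$, then $P_k(y,y)\ge\gamma$ for large $k$.

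The kernels (1)–(2) satisfy **(G)** when $q_k=q$ is irreducible. More generally, they satisfy it when the $q_k$ move along the edges of one connected graph, with probabilities bounded below on each edge. The third item holds because the move from $y$ to $z$ is then rejected with probability tending to one.

## 3 Condition (C1) on the invariant measures

Put $w_k^x(y)=\pi_k(y)/\pi_k(x)$. Write $x\preceq y$, and say that $x$ is *lower* than $y$, if the sequence $w^x_k(y)$ is bounded. Let $U(x)=\{y:x\preceq y\}$.

**Lemma 1** *Assume (C1). For all $x,y$, either $w_k^x(y)$ has bounded variation or it tends to infinity. Hence $\preceq$ is a total preorder, and*
$$v_k^x:=\sum_{y\in U(x)}|w_k^x(y)-w_{k-1}^x(y)|$$
*is summable in $k$. For every nonempty $A$, the measures $\pi_k^A$ converge to a p.m. $\pi_\infty^A$ whose support is the set of lowest states of $A$.*

*Proof.* For $w=w_k^x(y)$ we have $w=(1\wedge w)/(1\wedge w^{-1})$. The numerator and denominator have bounded variation, and for each $k$ one of them equals $1$. If the denominator has a positive limit, the quotient has bounded variation. Otherwise $w\to\infty$.

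For the last assertion, take $x$ lowest in $A$ and write $\pi_k^A(y)=w_k^x(y)/w_k^x(A)$ for $y\in A$. ■

For the energies (1) we use a non-cancellation condition.

**(N)** Whenever $J_i(x)\ne J_i(y)$ for some $i$, we have, after exchanging $x$ and $y$ if necessary,
$$\liminf_{k\to\infty}\ \frac{\sum_i\lambda_k^i\,[J_i(y)-J_i(x)]}{\sum_i\lambda_k^i\,|J_i(y)-J_i(x)|}>0.$$

This is automatic if $r=1$. It holds for ranked constraints, that is, when $\lambda_k^{i+1}/\lambda_k^i\to\infty$ for all $i<r$. It also holds if all limit directions of $(\lambda_k^1,\dots,\lambda_k^r)$ lie in one open chamber of the finitely many hyperplanes $\{\theta:\sum_i\theta_i[J_i(y)-J_i(x)]=0\}$. These directions need not converge.

**Proposition 1** *Under (N), the measures (1) satisfy (C1), for both problems [S] and [M].*

*Proof.* Fix $x,y$ and set
$$u_k=H_k(y)-H_k(x),\qquad s_k=\beta_k\Big[|H(y)-H(x)|+\sum_i\lambda_k^i|J_i(y)-J_i(x)|\Big].$$
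Monotonicity of the schedules gives $|u_{k+1}-u_k|\le s_{k+1}-s_k$.

After exchanging $x$ and $y$ if necessary, there is $\varepsilon>0$ with $u_k\ge\varepsilon s_k$ for large $k$. If all the $J_i$ agree at $x$ and $y$, take $\varepsilon=1$. Otherwise use **(N)** and $\lambda_k^i\to\infty$.

Interpolating $u$ and $s$ linearly between $k$ and $k+1$, we get
$$|e^{-u_{k+1}}-e^{-u_k}|\le\int_{s_k}^{s_{k+1}}e^{-\varepsilon s}\,ds,$$
which is summable. For large $k$, the two truncated ratios attached to $x$ and $y$ are $e^{-u_k}$ and $1$. ■

## 4 Condition (C2) on the traps

Condition **(C1)** is assumed throughout this section. Let $S$ be a moving set that is nonempty infinitely often. A *base* of $S$ is a lowest state $x$ among those which belong to $S_k$ for infinitely many $k$. Thus $S_k\subset U(x)$ for large $k$.

Once a base $x$ is chosen, we abbreviate $w_k=w_k^x$ and $v_k=v_k^x$, and set
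$$\mathrm{out}_k=\frac{F_k(S_{k-1},S_k^c)}{\pi_k(x)},\qquad \mathrm{in}_k=\frac{F_k(S_{k-1}^c,S_k)}{\pi_k(x)}.$$

**Lemma 2** *A moving set $S$ with base $x$ is a trap if and only if $\sum_k\mathrm{out}_k<\infty$. In that case:*

*(a) $\sum_k\mathrm{in}_k<\infty$, and $w_k(S_k)$ converges to a finite limit which is at least $1$.*

*(b) There are numbers $\eta_m\to0$ such that, for large $m$, the chain started at time $m$ with law $\pi_m^{S_m}$ satisfies $X_k\in S_k$ for all $k\ge m$ with probability at least $1-\eta_m$. Moreover,*
$$\big\|\pi_m^{S_m}P^{(m,n)}-\pi_n^{S_n}\big\|\le\eta_m\qquad(n\ge m). \tag{5}$$

*Proof.* We consider only large $k$, for which $S_{k-1},S_k\subset U(x)$. The $k$-th term of (4) is $\mathrm{out}_k/w_k(S_{k-1})$, and $w_k(U(x))$ is bounded. So a trap has $\sum\mathrm{out}_k<\infty$.

Conversely, suppose that this series converges. Invariance of $\pi_k$ gives $w_k(S_k)=w_k(S_{k-1})-\mathrm{out}_k+\mathrm{in}_k$. Hence
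$$|w_k(S_k)-w_{k-1}(S_{k-1})-\mathrm{in}_k|\le\mathrm{out}_k+v_k.$$
Since $w_k(S_k)$ is bounded and $\mathrm{in}_k\ge0$, the series $\sum\mathrm{in}_k$ converges, and so does the sequence $w_k(S_k)$. Its limit is at least $1$, because $x\in S_k$ infinitely often. Therefore $w_k(S_{k-1})\ge1/2$ for large $k$. This proves (4) and (a).

For (b), let $\nu_k=w_k1_{S_k}$ and $Q_k(y,z)=P_k(y,z)1_{S_k}(z)$. Invariance gives $\nu_k=w_kQ_k$, so $\|\nu_{k-1}Q_k-\nu_k\|\le v_k+\mathrm{in}_k$. Each $Q_k$ is a contraction for $\|\cdot\|$, and therefore
$$\|\nu_mQ_{m+1}\cdots Q_n-\nu_n\|\le\sum_{k>m}(v_k+\mathrm{in}_k).$$
By (a), the masses of the $\nu_k$ converge to a positive limit. After normalization we obtain
$$\sup_{n\ge m}\big\|\pi_m^{S_m}Q_{m+1}\cdots Q_n-\pi_n^{S_n}\big\|\longrightarrow0\qquad(m\to\infty).$$
The first measure here is the law of $X_n$ restricted to the event that the chain has not left $S$ by time $n$. Its mass thus tends to $1$ uniformly in $n$. It differs from $\pi_m^{S_m}P^{(m,n)}$ by exactly the missing mass, and (b) follows. ■

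A sequence $\phi=(\phi_k)_{k\ge0}$ of functions on $E$ is *harmonic* if $\phi_{k-1}=P_k\phi_k$ for all $k$. We write $\sup\phi=\sup_{k,y}\phi_k(y)$.

The next lemma is the main step. The use of level sets of such functions goes back to (Blackwell, 1945) and underlies (Sonin, 2008). The quantities $\ell_k(A)$ in the proof are a form of the concave curve of (Lovász and Simonovits, 1990). They are also related to the sorted sums of (Hendrickx and Tsitsiklis, 2013).

**Lemma 3** *Let $\phi$ be bounded and harmonic. For Lebesgue almost every $t<\sup\phi$, the sets $S_k(t)=\{y:\phi_k(y)>t\}$ form a trap.*

*Proof.* After an affine change we may assume $0\le\phi\le1$. The case $t<0$ is trivial.

Let $I(t)$ be the set of states which belong to $S_k(t)$ infinitely often. Since $\max_y\phi_k(y)$ is nondecreasing in $k$, this set is nonempty for $t<\sup\phi$. It decreases with $t$, so it is constant on each of finitely many intervals. It is therefore enough to treat almost every $t\in(a,b)$, where $0\le a<b<\sup\phi$ and $I(a)=I(b)$.

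A lowest state $x$ of $I(a)$ is a base of $S(t)$ for all $t\in[a,b]$. Put $U=U(x)$. From some index on we have $\phi_k\le a$ outside $U$, and we work beyond that index.

*Step 1: the outflow is bounded by a Jensen gap.* For $t\in[a,1]$, set
$$u_k(t)=\sum_yw_k(y)[\phi_k(y)-t]^+,\qquad u_k^-(t)=\sum_yw_k(y)[\phi_{k-1}(y)-t]^+.$$
Only points of $U$ contribute to these sums. Hence the $u_k$ are uniformly bounded, and $|u_k^-(t)-u_{k-1}(t)|\le v_k$. By invariance and harmonicity,
$$u_k(t)-u_k^-(t)=\sum_{y\in E}w_k(y)\Big\{P_k\big([\phi_k-t]^+\big)(y)-[P_k\phi_k(y)-t]^+\Big\}.$$
Every term is nonnegative by Jensen's inequality. Let $G_k$ be the maximum of $u_k-u_k^-$ on $[a,1]$.

If $\phi_{k-1}(y)>a$, take $t=\phi_{k-1}(y)$ and keep only the term indexed by $y$. The function $\phi_k-t$ has mean zero under $P_k(y,\cdot)$, so its positive and negative parts have the same mean. Consequently
$$w_k(y)\sum_zP_k(y,z)\,[\phi_{k-1}(y)-\phi_k(z)]^+\le G_k.$$
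A pair $(y,z)$ contributes to the outflow $\mathrm{out}_k(t)$ of $S(t)$ exactly when $\phi_k(z)\le t<\phi_{k-1}(y)$. Integrating in $t$ yields
$$\int_a^b\mathrm{out}_k(t)\,dt\le|E|\,G_k. \tag{6}$$

*Step 2: the gaps $G_k$ are summable.* For $A\subset U$, define
$$\ell_k(A)=\min_{a\le t\le1}\{t\,w_k(A)+u_k(t)\},\qquad \ell_k^-(A)=\min_{a\le t\le1}\{t\,w_k(A)+u_k^-(t)\}.$$
We have $u_k\ge u_k^-$ and $|\ell_k^-(A)-\ell_{k-1}(A)|\le2v_k$. Thus
$$0\le\ell_k(A)-\ell_k^-(A)\le\ell_k(A)-\ell_{k-1}(A)+2v_k.$$
The sequence $\ell_k(A)$ is bounded, so $\sum_k[\ell_k(A)-\ell_k^-(A)]<\infty$ for each $A\subset U$.

Now fix $k$, let $s\in[a,1]$ achieve $G_k$, and put $B=\{\phi_k>s\}\subset U$. For every $t\in[a,1]$,
$$t\,w_k(B)+u_k(t)\ge\sum_{y\in B}w_k(y)\phi_k(y),$$
with equality at $t=s$. Hence $\ell_k(B)=s\,w_k(B)+u_k(s)$, whereas $\ell_k^-(B)\le s\,w_k(B)+u_k^-(s)$. It follows that
$$G_k\le\ell_k(B)-\ell_k^-(B)\le\sum_{A\subset U}[\ell_k(A)-\ell_k^-(A)].$$
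This proves $\sum_kG_k<\infty$.

By (6), $\sum_k\mathrm{out}_k(t)<\infty$ for almost every $t\in(a,b)$. Lemma 2 completes the proof. ■

Let $g:E\to\mathbb R$. By diagonal extraction, every sequence of times tending to infinity has a subsequence $(n_j)$ along which $\phi_k=\lim_jP^{(k,n_j)}g$ exists for all $k$. We call such a $\phi$ a *limit function* of $g$. It is bounded and harmonic.

**Proposition 2** *For every $g:E\to\mathbb R$,*
$$\sup_{m,x}\ \limsup_{n\to\infty}P^{(m,n)}g(x)=\sup_{S\text{ a trap}}\ \limsup_{n\to\infty}\pi_n^{S_n}(g). \tag{7}$$

*Proof.* We may assume $|g|\le1$. Letting $m\to\infty$ in (5) shows that the left side is at least the right side.

Conversely, fix $m$ and $x$. Choose a limit function $\phi$ of $g$ with $\phi_m(x)=\limsup_nP^{(m,n)}g(x)$. By Lemma 3, for almost every $t<\phi_m(x)$ the sets $S_k=\{\phi_k>t\}$ form a trap. For large $k$, (5) gives
$$t<\pi_k^{S_k}(\phi_k)=\lim_j\pi_k^{S_k}P^{(k,n_j)}g\le\eta_k+\limsup_n\pi_n^{S_n}(g).$$
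Let $k\to\infty$, and then let $t\uparrow\phi_m(x)$. ■

For the rest of this section we also assume **(G)**. Let $T(x)$ be the set of states that can be reached from $x$ by a path all of whose vertices $z$ satisfy

$$\sum_k\frac{\pi_k(z)}{\pi_k(x)}=\infty. \tag{8}$$

If $T(x)\subset U(x)$, we say that $x$ is *stable* and that $T(x)$ is a *well*. Ground states are stable. Wells play the role of the cups of (Hajek, 1988).

**Lemma 4** *Every $T(x)$ contains a well, and distinct wells are disjoint. For every $x$,*
$$\sum_kF_k\big(T(x),T(x)^c\big)/\pi_k(x)<\infty. \tag{9}$$
*In particular, each well is a constant trap.*

*Proof.* If $y\preceq x$, then $w_k^x\ge c\,w_k^y$ for some $c>0$. So the vertices of $T(y)$ satisfy (8). Since $T(y)$ is connected, it is contained in $T(x)$ as soon as it meets $T(x)$.

Apply this to a lowest state $y$ of $T(x)$. We get $T(y)\subset T(x)\subset U(y)$, so $T(y)$ is a well.

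Next, suppose that two wells $T(x)$ and $T(y)$ meet, with $y\preceq x$. Then $y\in T(y)\subset T(x)\subset U(x)$. So $x\preceq y$ as well, and the reverse inclusion follows.

Finally, let $\partial$ be the set of states outside $T(x)$ that are adjacent to it. By invariance, $F_k(T(x),T(x)^c)\le\pi_k(\partial)$. No point of $\partial$ satisfies (8), which gives (9). The last assertion follows from Lemma 2. ■

**Lemma 5** *Let $S$ be a trap with base $x$. Then $T=T(x)$ is a well, and $\pi_k^T(S_k)\to1$.*

*Proof.* The moving set $R_k=S_k\cap T$ has base $x$. Its outflow is at most the sum of those of $S$ and $T$. By (9) and Lemma 2, $R$ is a trap. In this proof, $\mathrm{out}_k$ and $\mathrm{in}_k$ refer to $R$.

Put $a_k=\min_{z\in T}w_k(z)$. If $z^*$ is a highest state of $T$, then $a_k\ge c\,w_k(z^*)$ for some $c>0$. So $\sum a_k=\infty$. Since $\mathrm{out}_k+\mathrm{in}_k$ is summable,
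$$\mathrm{out}_k+\mathrm{in}_k<\gamma a_k\quad\text{for infinitely many }k. \tag{10}$$

Some $y_0\in T$ has a neighbor $z$ with $\pi_k(z)/\pi_k(y_0)\to0$. If $T=E$, take an edge leaving $E_*$. Otherwise take an edge leaving $T$. Its inner end satisfies (8) and its outer end does not, so Lemma 1 gives the claim.

By **(G)**, for large $k$ we have $w_k(y)P_k(y,z)\ge\gamma a_k$ for all adjacent $y,z\in T$, and also for $y=z=y_0$. At a large time $k$ satisfying (10), all these pairs therefore obey
$$y\in R_{k-1}\iff z\in R_k.$$
In particular, $y_0$ belongs to both of $R_{k-1},R_k$ or to neither. Using each edge in both directions, the same alternative propagates to all of $T$. As $R_k\neq\emptyset$, we conclude that $R_k=T$ for infinitely many $k$.

It follows that $T\subset U(x)$, so $T$ is a well. The sequence $w_k(T)-w_k(R_k)$ converges and vanishes infinitely often. It thus tends to $0$. ■

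For a well $T$, let $\alpha_m^T(x)$ be the probability, given $X_m=x$, that $X_k\in T$ for all large $k$.

**Proposition 3** *For all $m$ and $x$, the numbers $\alpha_m^T(x)$ are positive and sum to $1$ over the wells, and*
$$\lim_{n\to\infty}P^{(m,n)}(x,\cdot)=\sum_{T\text{ a well}}\alpha_m^T(x)\,\pi_\infty^T. \tag{11}$$

*Proof.* Each $\alpha^T$ is bounded and harmonic. By Lemmas 2 and 4, $\pi_k^T(\alpha_k^T)\to1$. Since wells are disjoint, $\pi_k^T(\alpha_k^{T'})\to0$ for $T'\ne T$.

Let $\phi$ be a limit function of some $g$. By (5), $\pi_k^T(\phi_k)\to\pi_\infty^T(g)$. Hence the bounded harmonic function
$$\psi=\phi-\sum_T\pi_\infty^T(g)\,\alpha^T$$
satisfies $\pi_k^T(\psi_k)\to0$ for every well $T$.

Suppose that $\sup\psi>0$. By Lemma 3, the sets $\{\psi_k>t\}$ form a trap for some $t>0$. Lemma 5 then provides a well $T$ with $\pi_k^T(\psi_k>t)\to1$. This forces $\liminf\pi_k^T(\psi_k)\ge t$, a contradiction.

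The same argument applies to $-\psi$, so $\psi=0$. Thus $g$ has only one limit function, and (11) holds. Taking $g=1$ gives $\sum_T\alpha^T=1$.

For positivity, take $y$ in the support of $\pi_\infty^T$. Then $\alpha_k^T(y)\to1$. Every edge has positive transition probability at every time. So from any starting point, $y$ is reached with positive probability at arbitrarily late times. ■

## 5 Main results

We now collect the consequences of Sections 3 and 4.

**Theorem 1** *Let $(\pi_k)$ be everywhere positive p.m.'s on a finite set which satisfy (C1), and let $(P_k)$ be any Markov kernels with $\pi_kP_k=\pi_k$. The chain is strongly ergodic if and only if (C2) holds, that is, if and only if*
$$\sum_k\frac{F_k(S_{k-1},S_k^c)}{\pi_k(S_{k-1})}=\infty$$
*for every sequence of nonempty sets $S_k$ that misses a ground state infinitely often. The limit is then $\pi_\infty$.*

*Proof.* Apply (7) to $g$ and $-g$, for all $g$. It shows that the chain is strongly ergodic with limit $\mu$ exactly when $\pi_n^{S_n}\to\mu$ for every trap. The constant trap $E$ forces $\mu=\pi_\infty$. Finally, $\pi_n^{S_n}\to\pi_\infty$ holds exactly when $E_*\subset S_n$ for large $n$. ■

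Call $A\subset E$ a *lower set* if $y\in A$ and $z\preceq y$ imply $z\in A$.

**Theorem 2** *In the setting of Theorem 1, assume also (G), and fix a ground state $o$.*

*(a) Almost surely the chain eventually stays in one well, and its law converges to the mixture (11).*

*(b) The chain is strongly ergodic if and only if every $x\in E$ can be joined to $o$ by a path all of whose vertices $z$ satisfy (8).*

*(c) Let $A$ be a lower set and take any initial law. Then $\mathbb P(X_n\in A)\to1$ if and only if every $x\in E$ can be joined to $A$ by such a path.*

*Proof.* Part (a) is Proposition 3.

If there is only one well, (11) gives strong ergodicity. If there are two, each is a constant trap and one of them misses $o$, so **(C2)** fails. By Lemma 4, there is only one well exactly when $o\in T(x)$ for all $x$. This proves (b).

By (11), the limit law is supported exactly by the lowest states of the wells. These all lie in the lower set $A$ if and only if every well meets $A$. By Lemma 4, this means that every $T(x)$ meets $A$, which proves (c). ■

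For $H_k=\beta_kH$ and a symmetric proposal, part (c) with $A=E_*$ reduces to the theorem of (Hajek, 1988).

When $r=1$, put $K(x)=(J(x),H(x))$ and order $\mathbb R^2$ lexicographically. For nonempty $A\subset E$, define

$$\big(D_J(A),D_H(A)\big)=\max_{x\in E}\ \min_{\Gamma:\,x\to A}\ \max_{z\in\Gamma}\ [K(z)-K(x)], \tag{12}$$

where $\Gamma$ runs over the paths from $x$ to $A$. This is a vector version of the critical depth of (Hajek, 1988) and (Holley and Stroock, 1988). Its second coordinate may be negative. Set
$$\Sigma(A)=\sum_k\exp\{-\beta_k[D_H(A)+\lambda_kD_J(A)]\}.$$

**Theorem 3** *Let $\pi_k$ be given by (1), and assume (N) if $r>1$. Let $P_k$ preserve $\pi_k$, and fix $o\in E_0$. Say that the chain solves [S], respectively [M], if it is strongly ergodic with limit $\pi_c$, respectively $\pi_0$.*

*(a) The chain solves the problem under consideration if and only if (C2) holds.*

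*(b) Under (G), in particular for the rule (2) with a fixed irreducible proposal, it does so if and only if every $x$ can be joined to $o$ by a path whose vertices $z$ all satisfy $\sum_ke^{-[H_k(z)-H_k(x)]}=\infty$.*

*(c) Under (G) and for $r=1$, write $D_J=D_J(\{o\})$ and $D_H=D_H(\{o\})$. Then*
$$\textbf{[S]}\text{ is solved}\iff\sum_ke^{-\lambda_kD_J}=\infty,$$
$$\textbf{[M]}\text{ is solved}\iff\sum_ke^{-\beta_k[D_H+\lambda_kD_J]}=\infty.$$
*Moreover, in both problems $\mathbb P(X_n\in E_c)\to1$ if and only if $\Sigma(E_c)=\infty$. In [M], $\mathbb P(X_n\in E_0)\to1$ if and only if $\Sigma(E_0)=\infty$.*

*Proof.* Parts (a) and (b) follow from Proposition 1 and Theorems 1 and 2.

For (c), consider the pairs $(a,b)$ for which $\sum_ke^{-\beta_k(a\lambda_k+b)}=\infty$. Since $\lambda_k\to\infty$, any pair lexicographically smaller than such a pair has the same property. By (12), every $T(x)$ therefore meets $A$ if and only if $\Sigma(A)=\infty$.

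Apply Theorem 2(b) with $A=\{o\}$. Then apply Theorem 2(c), noting that $E_c$ is a lower set in both problems and that $E_0$ is one in **[M]**. ■

The proposals of (Robini et al., 2002), which are reversible for a fixed positive measure $\mu$, are also covered. One takes $\pi_k$ proportional to $\mu e^{-H_k}$. This changes the limit accordingly, but does not affect **(C1)**, **(G)** or the divergence of the series (8).

In Theorem 3(c), suppose that $D_J>0$ and $\beta_k\lambda_k=c\log(k+1)$. Then $\beta_k=o(\log k)$. So the chain is strongly ergodic for $c<1/D_J$ and is not for $c>1/D_J$. At $c=1/D_J$ it is strongly ergodic exactly when $\sum_kk^{-1}e^{-D_H\beta_k}=\infty$. The sufficient threshold given by (3) was $1/(p\delta_J)$.

If $D_J=0$, the growth of the penalty is irrelevant. This is the case in the coloring problem when $L\ge\Delta+2$. Any vertex in conflict can be recolored so as to decrease $J$. Moreover, any two proper colorings are joined by single-vertex changes through proper colorings (Jerrum, 1995).

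We end with three examples. They use the rule (2) with $H=0$ and $\beta_k\equiv1$. Each available edge is proposed with probability $1/2$ from either end.

**Example 1 (strong ergodicity with summable spectral gaps).** On the path $a-b-o-c-d$, take $J_1=(1,2,0,0,0)$ and $J_2=(0,0,0,4,3)$. Let $n_j=2^{j^2}$ for $j\ge1$. Let $e^{\lambda_k^1}$ be the smallest $n_j\ge k$ with $j$ even, and $e^{\lambda_k^2}$ the smallest with $j$ odd.

Then $\lambda_k^1/\lambda_k^2\to1$, so **(N)** holds. Both series $\sum_ke^{-\lambda_k^i}$ diverge, so the chain is strongly ergodic by Theorem 3(b).

On the other hand, the test functions $1_{\{a\}}$ and $1_{\{d\}}$ bound the spectral gap of $P_k$ by $e^{-\max(\lambda_k^1,\lambda_k^2)}$. This equals $1/n_{j+1}$ for $n_{j-1}<k\le n_j$. Since $\sum_jn_j/n_{j+1}<\infty$, the gaps are summable. No condition requiring their sum to diverge can cover this chain.

**Example 2 (moving sets are needed in Theorem 1).** On the path $o-y-x$, take $J=(0,2,1)$ and $\lambda_k=\log(k+1)$. For $2^j\le k<2^{j+1}$, make only the edge $\{x,y\}$ available if $j$ is even, and only $\{y,o\}$ if $j$ is odd.

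The series (4) diverges for each of the constant sets $\{x\}$, $\{y\}$ and $\{x,y\}$. Now let $S_k=\{x,y\}$ in the even blocks and $S_k=\{x\}$ in the odd ones. The terms of (4) vanish except at $k=2^j$, where they are at most $2^{-j}$. This is a trap missing $o$, so the chain is not strongly ergodic.

**Example 3 (condition (C1) cannot be dropped).** On the path $o-z-y-x$, take $J_1=(0,2,0,1)$ and $J_2=(0,0,1,0)$. Let $\lambda_k^1=10^k$. Let $\lambda_k^2=10^k/2$ if $3$ divides $k$, and $\lambda_k^2=3\cdot10^k$ otherwise. Both multipliers increase, and $\sum_k\|\pi_{k+1}-\pi_k\|<\infty$.

The set $\{x,y\}$ is a constant trap missing $o$, since the terms of (4) are at most $\pi_k(z)/\pi_k(x)=e^{-10^k}$. Nevertheless, during the steps $3j,3j+1,3j+2$ the chain hits $o$ from any other state with probability at least $1/8$. From $z$ it moves to $o$ directly. From $x$ or $y$ it moves to $y$ or stays there, then goes down to $z$ and to $o$. The probabilities of leaving $o$ are summable, so the chain is strongly ergodic.

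Thus **(C1)** cannot be replaced by the usual bounded variation condition on $(\pi_k)$ from (Isaacson and Madsen, 1976), and **(N)** cannot be omitted from Theorem 3.
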